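# Branching Power Method: Optimal Eigenvector Estimation from Sampled Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvector centrality is often wanted for networks whose adjacency matrix can only be probed entry by entry. We determine, up to a constant factor, how many probes it requires. We propose the Branching Power Method (BPM), which replaces power iteration with a slightly supercritical branching process. For any symmetric $A\in[0,1]^{n\times n}$ with top eigenvalue $\lambda_1$ and gap $\Delta$, BPM estimates the top eigenvector with error $\epsilon$ from $O(n^2\epsilon^{-2}(\lambda_1^{-1}+\Delta^{-2}))$ entries, without knowing $\lambda_1$ or $\Delta$. Earlier general guarantees require order $n^3\epsilon^{-2}\Delta^{-2}$ entries or more, which is larger by a factor of up to $n$. We prove a matching minimax lower bound for adaptive algorithms on binary matrices. We also show that non-adaptive algorithms can need a factor $\Omega(\sqrt n)$ more entries.

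**Keywords:** Adaptive sampling, Eigenvector centrality, Branching processes, Query complexity

## 1. Introduction

The top eigenvector of an adjacency matrix ranks the nodes of a social or biological network by influence. In many such networks, learning whether two nodes interact takes an experiment or a remote request. The main cost of computing the ranking is then the number of entries observed.

Shin, Zhao and Shomorony (2023) studied this cost for symmetric $A\in\{0,1\}^{n\times n}$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Their main theorem concerns the Adaptive Power Method (APM), and their Appendix E treats uniform sampling. The budgets for error $\epsilon$ are, respectively,

$$\frac{\sigma_1n^3}{(\sigma_1-\sigma_2)^3\epsilon^2}\log^2\frac n\epsilon\qquad\text{and}\qquad\frac{n^3}{(\sigma_1-\sigma_2)^2\epsilon^2}+n\log n.\tag{1}$$

The recent column sampling guarantee of Bhattacharjee, Musco and Rutkowski (2026) yields the second rate up to logarithms. All of these bounds are trivial once the gap falls to $\sqrt n$, and the adaptive one is the weakest. Two questions remain: (1) What is the true number of entries needed? (2) Does adaptivity provably reduce it?

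We answer both with the Branching Power Method (BPM), shown as Algorithm 1. It places particles on the nodes, and each particle probes a few entries of its column to produce children at neighboring nodes. The birth rate is tuned so that the population barely grows. The output is an average of columns of $A$, drawn according to where the particles have been.

> **Algorithm 1** BRANCHING POWER METHOD (BPM)
>
> **Input:** Entry access to a symmetric $A\in[0,1]^{n\times n}$, budget $B$
> **Output:** Unit vector $\hat x$
>
> 1. Set $\eta=C_2n/\sqrt B$ and $m=\lfloor B/(2n)\rfloor$, where $C_2$ is an absolute constant.
> 2. Find $\hat\lambda\in[\lambda_1-\eta,\lambda_1]$ by Lemma 3, and set $z=\hat\lambda-\eta$.
> 3. Run GROW$(z,\eta)$ (Algorithm 2) to get cumulative particle counts $s_0,\dots,s_T$.
> 4. With $L=\lceil z/\eta\rceil$, let $\pi$ be the probability vector proportional to $s_{T-L}+\dots+s_{T-1}$.
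> 5. Draw $j_1,\dots,j_m$ independently from $\pi$, and compute $\hat v=\frac1m\sum_\ell A_{:j_\ell}$.
> 6. Return $\hat x=\hat v/\|\hat v\|$. If any step is undefined or GROW dies, return $\mathbf 1/\sqrt n$.

**Theorem 1 (Informal)** *To estimate the top eigenvector with error $\epsilon$ on all graphs with top eigenvalue at least $\sigma$ and gap at least $\gamma$, it is necessary and sufficient to observe a fraction*

$$\Theta\Big(\min\Big\{1,\ \frac1{\epsilon^2}\Big(\frac1\sigma+\frac1{\gamma^2}\Big)\Big\}\Big)$$

*of the entries. Non-adaptive algorithms cannot attain this bound in general.*

The formal statements are Theorems 2 and 6. The table compares the coefficients of $\epsilon^{-2}$, omitting logarithms from the earlier bounds.

| Order of $\sigma_1$ | Order of $\sigma_1-\sigma_2$ | APM | Uniform or column sampling | BPM |
|---|---|---|---|---|
| $n$ | $n$ | $n$ | $n$ | $n$ |
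| $n$ | $n^{3/4}$ | $n^{7/4}$ | $n^{3/2}$ | $n$ |
| $n$ | $n^{1/2}$ | $n^{5/2}$ | $n^2$ | $n$ |
| $n^{1/2}$ | $n^{1/2}$ | $n^2$ | $n^2$ | $n^{3/2}$ |

For fixed $\epsilon$, BPM reads $o(n^2)$ entries whenever the gap tends to infinity, however slowly.

**Brief summary of related work:** The closest results are those above and the local algorithm of Menand and Waingarten (2026). Simulating a matrix product by reproducing particles is a classical Monte Carlo idea. Our contributions are an analysis that makes it query-optimal, and the matching lower bounds. Section 4 gives details.

**Notation:** Throughout, $n\ge2$ and $A=(a_{ij})\in[0,1]^{n\times n}$ is symmetric, with columns $A_{:j}$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. By Perron–Frobenius, $\lambda_1=\sigma_1\le n$ has a nonnegative unit eigenvector $u$. We set $\Delta=\lambda_1-\lambda_2\ge\sigma_1-\sigma_2$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ denote positive absolute constants.

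We write $\operatorname{dist}(x,y)$ for the sine of the angle between two lines. This is a metric, and $\operatorname{dist}(\hat x,u)=\|u-\langle u,\hat x\rangle\hat x\|$ is the error in (1). We have $\operatorname{dist}(x,y)\le\|x-y\|/\|y\|$, and for unit vectors $\min_\pm\|x\pm y\|\le\sqrt2\operatorname{dist}(x,y)$. If $y$ is an eigenvector of a symmetric matrix $S$ whose other eigenvalues are at distance at least $g$ from $\lambda$, then expanding in an eigenbasis gives

$$\operatorname{dist}(x,y)\le\frac{\|Sx-\lambda x\|}{g\|x\|}.\tag{2}$$

**Outline:** Section 2 analyzes BPM, and Section 3 gives the lower bounds. Sections 4 and 5 cover earlier work and limitations. The lemmas are proved in the appendices.

## 2. Branching Power Method

Both the eigenvalue and the eigenvector are estimated with the following subroutine.

> **Algorithm 2** GROW$(z,\eta)$, for $0<\eta\le z\le n$
>
> 1. Set $N=\lceil100n/\eta\rceil$, $r=\lceil n/z\rceil$ and $K=C_0nz/\eta^2$, where $C_0=10^8$.
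> 2. Generation $0$ consists of $N$ particles at independent uniform nodes.
> 3. To form the next generation, each current particle makes $r$ independent trials. In a trial, a particle at $j$ draws a uniform $i$, observes $a_{ij}$, and creates a child at $i$ with probability $na_{ij}/(rz)$.
> 4. Stop at the first generation $T$ at which more than $K$ particles have been created in total (GROW *survives*), or at the first empty generation (GROW *dies*).

Let $x_t\in\mathbb N^n$ count the particles of generation $t$ at each node. Put $s_t=x_0+\dots+x_t$, with $s_t=0$ for $t<0$. In the analysis we let the process continue past its stopping time, and $\mathcal F_t$ is its history up to generation $t$.

**Mean and variance of one generation:** Let $M=A/z$. A trial at $j$ creates a child at $i$ with probability $M_{ij}/r$. The trials are independent, and each variance is at most the corresponding second moment. Hence, for every fixed matrix $F$,

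$$\mathbb E[x_{t+1}\mid\mathcal F_t]=Mx_t,\qquad\mathbb E\big[\|F(x_{t+1}-Mx_t)\|^2\mid\mathcal F_t\big]\le\sum_i\|F_{:i}\|^2[Mx_t]_i.\tag{3}$$

**Cost of the subroutine:** At most $K$ particles make trials, and $r\le2n/z$. Thus GROW always observes at most $2C_0n^2/\eta^2$ entries, whatever the value of $z$.

Our main result bounds the error for every budget.

**Theorem 2** *Suppose $\Delta>0$. Algorithm 1 observes at most $B$ entries, and with probability at least $9/10$,*

$$\|u-\langle u,\hat x\rangle\hat x\|\le\frac{Cn}{\sqrt B}\Big(\frac1{\sqrt{\lambda_1}}+\frac1\Delta\Big).\tag{4}$$

*With independent repetitions, error $\epsilon\in(0,1)$ is attained with probability $1-\delta$ from*

$$O\Big(\frac{n^2}{\epsilon^2}\Big(\frac1{\lambda_1}+\frac1{\Delta^2}\Big)\log\frac2\delta\Big)$$

*entries.*

Both $1/\lambda_1$ and $1/\Delta^2$ are at most $n/(\sigma_1-\sigma_2)^2$. So Theorem 2 improves on the APM budget for every matrix, even when $\delta=1/n$. When $\Delta\ge\sqrt{\lambda_1}$, the gap disappears from the bound. If particles are stored as lists, Algorithm 1 takes $O(B+n)$ arithmetic and sampling operations.

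**Asymmetric matrices:** For a rectangular $A'$ with entries in $[0,1]$, apply the theorem to $\left(\begin{smallmatrix}0&A'\\A'^\top&0\end{smallmatrix}\right)$. This estimates the top singular vectors of $A'$, with $\Delta\ge\sigma_1(A')-\sigma_2(A')$.

The proof rests on two lemmas, neither of which assumes a gap.

**Lemma 3** *For $0<\eta\le n$, at most $C_1n^2/\eta^2$ observations suffice to find $\hat\lambda\in[0,n]$ that lies in $[\lambda_1-\eta,\lambda_1]$ with probability at least $0.99$. Here $C_1$ is an absolute constant.*

**Lemma 4** *Suppose $z\ge\eta$ and $\eta\le\lambda_1-z\le2\eta$. With probability at least $0.96$, GROW$(z,\eta)$ survives and the vector $v=A\pi$ satisfies*

1. $\|Av-\lambda_1v\|\le C\eta\|v\|$;
2. $\|v\|\ge c\lambda_1/\sqrt n$.

Lemma 3 follows by bisection on whether the process survives (Appendix A). Lemma 4 is the key step (Appendix B). The noisy power method analysis behind APM (Hardt and Price, 2014) needs every matrix–vector product to have error $O(\epsilon\Delta)$. Here a single generation may be a very poor estimate. We control only the noise accumulated over all generations, after one further multiplication by $A$.

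**Proof of Theorem 2** Take $C_2^2=2(C_1+2C_0)$. Steps 2 and 3 then observe at most $B/2$ entries, and so does Step 5.

If $B<2n$ or $\lambda_1<3\eta$, the right side of (4) is at least $1$ for large $C$, since $\lambda_1\le n$ and $\Delta\le2\lambda_1$. Otherwise, on the event of Lemma 3, the number $z$ satisfies the hypotheses of Lemma 4. Condition on the conclusions of both lemmas, which hold with probability at least $0.95$. Part 1 and (2) give $\operatorname{dist}(v,u)\le C\eta/\Delta$.

The vector $\hat v$ is an average of $m$ independent vectors with mean $v$. Since $a_{ij}^2\le a_{ij}$, part 2 gives

$$\mathbb E\|\hat v-v\|^2\le\frac1m\sum_j\pi_j\|A_{:j}\|^2\le\frac{\|v\|_1}m\le\frac{\sqrt n\|v\|}m\le\frac{Cn}{m\lambda_1}\|v\|^2.\tag{5}$$

As $m\ge B/(4n)$, Markov's inequality yields $\|\hat v-v\|\le Cn\|v\|/\sqrt{B\lambda_1}$ with probability at least $0.95$. Then either (4) is trivial, or $\hat v\ne0$ and (4) follows from the triangle inequality.

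For the last claim we use the selection rule of Nemirovski and Yudin (1983). Run $O(\log(2/\delta))$ copies with target error $\epsilon/3$. By Hoeffding's inequality, more than half succeed with probability $1-\delta$. Return the output that is the center of the smallest $\operatorname{dist}$-ball containing more than half of the outputs. This ball has radius at most $2\epsilon/3$ and contains a successful output. ∎

The same lemmas give a guarantee without any gap.

**Corollary 5** *Let $0<\theta<1$ and $\lambda_1\ge\theta n$. From $O(\theta^{-2})$ entries one can, with probability at least $9/10$, estimate $\lambda_1$ within $\theta n$ and select $O(1/\theta)$ columns whose average has Rayleigh quotient at least $\lambda_1-\theta n$. Each coordinate of this average costs $O(1/\theta)$ further observations.*

**Proof** Use $\eta=c\theta n$ and $m=\lceil C/\theta\rceil$, with $c$ small and $C$ large. Let $G=\lambda_1I-A$, so that $0\preceq G\preceq2\lambda_1I$. By Lemmas 3 and 4 and (5), with probability at least $9/10$,

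$$v^\top Gv\le\frac{\theta n}{16}\|v\|^2,\qquad\|\hat v-v\|^2\le\frac{\theta n}{32\lambda_1}\|v\|^2.$$

Then $\|\hat v\|\ge\|v\|/2$, and $\hat v^\top G\hat v\le2v^\top Gv+4\lambda_1\|\hat v-v\|^2\le\theta n\|\hat v\|^2$. ∎

## 3. Optimality and the Role of Adaptivity

Let $\mathcal G(n,\sigma,\gamma)$ be the set of symmetric $A\in\{0,1\}^{n\times n}$ with $\sigma_1\ge\sigma$ and $\sigma_1-\sigma_2\ge\gamma$. Let $Q$ be the smallest budget with which a randomized algorithm attains error $\epsilon$, with probability at least $9/10$, on every matrix in this set. Let $Q_{\rm na}$ be the same quantity for algorithms that choose all positions before seeing any entry.

**Theorem 6** *There are absolute constants $c,n_0>0$ such that, for $n\ge n_0$, $0<\gamma\le\sigma\le cn$ and $0<\epsilon\le c$,*

$$Q=\Theta\Big(n^2\min\Big\{1,\frac1{\epsilon^2}\Big(\frac1\sigma+\frac1{\gamma^2}\Big)\Big\}\Big),\qquad Q_{\rm na}=\Omega\Big(n^2\min\Big\{1,\frac n{\epsilon^2\sigma^2}\Big\}\Big).$$

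The two terms of $Q$ come from different instances. The first hides one bit in each of many rows. The second hides a single bit in the relative density of two weakly connected communities. Under the hypotheses of the theorem, Appendices C and D prove the following.

**Lemma 7** $Q=\Omega(n^2\min\{1,1/(\epsilon^2\sigma)\})$ *and* $Q_{\rm na}=\Omega(n^2\min\{1,n/(\epsilon^2\sigma^2)\})$.

**Lemma 8** $Q=\Omega(n^2\min\{1,1/(\epsilon^2\gamma^2)\})$.

**Proof of Theorem 6** For the upper bound, use Theorem 2 or read the whole matrix. The lower bounds follow from Lemmas 7 and 8, since a maximum of two numbers is at least half their sum. ∎

**Remark 9 (Adaptive versus non-adaptive sampling)** Take $\sigma=\gamma=\sqrt n$ and a small constant $\epsilon$. Then $Q=\Theta(n^{3/2})$, while $Q_{\rm na}=\Theta(n^2)$. Shin et al. (2023) asked whether adaptivity helps and found experimental evidence that it does. Theorem 6 proves a polynomial advantage.

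## 4. Related Work

Uniform entry sampling for spectral computations goes back to Achlioptas and McSherry (2007). Refined perturbation theory can improve on the Davis–Kahan argument behind the second bound in (1) under further conditions on the matrix or the noise (Cheng et al., 2020; Tran and Vu, 2025). By Theorem 6, no analysis of a non-adaptive scheme can match Theorem 2 on all graphs.

For entries in $[-1,1]$, Swartworth and Woodruff (2025) estimate all eigenvalues within $\theta n$ from $\tilde O(\theta^{-4})$ entries. For positive semidefinite matrices, they also attain Rayleigh quotient $\lambda_1-\theta n$ from $O(1/\theta)$ columns. Menand and Waingarten (2026) attain this quotient whenever $\|A\|=O(\lambda_1)$, with $\tilde O(\theta^{-4})$ preprocessing queries and $\tilde O(\theta^{-2})$ queries per coordinate. Corollary 5 improves both costs quadratically for nonnegative matrices.

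Bhattacharjee et al. (2026) obtain residual $\theta n$ from $\tilde O(\theta^{-2}\log n)$ columns. Through (2), this gives eigenvector error $\epsilon$ from $\tilde O(n^3\epsilon^{-2}\Delta^{-2})$ entries. Both 2026 papers prove $\Omega(n/\theta^2)$ lower bounds for their problems by hiding one bit per node. Lemma 7 uses that idea, together with a hidden mask that makes informative entries hard to find. Step 5 of BPM shares their approach of expressing the output through a few columns.

The reproduction rule in GROW is essentially the spawning step of quantum Monte Carlo (Booth et al., 2009). Related randomized iterations are analyzed by Lim and Weare (2017) and Lu and Wang (2017). Cerf and Dalmau (2018) represent Perron vectors through branching processes, and the martingale in Appendix A is the classical one of Kesten and Stigum (1966). Ahmadinejad et al. (2019) locate the Perron eigenvalue by bisection, with full access to the matrix.

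## 5. Discussion and Conclusion

We determined the minimax number of entries needed for eigenvector centrality and showed that attaining it requires adaptivity. The results have three limitations.

First, they use nonnegativity, so they do not cover the extension to signed entries that Shin et al. (2023) describe. The lower bound of Menand and Waingarten (2026) shows that Corollary 5 is false for signed matrices.

Second, the hard instances of Lemma 8 are dense. If one is also promised $\lambda_1=O(\sigma)$, with $\sigma\ll n$ and $\gamma\ll\sqrt\sigma$, a smaller budget may be possible.

Third, the constants are not optimized, and we have not evaluated BPM experimentally.

## Appendix A. Proof of Lemma 3

**Proposition 10** *If $\lambda_1\ge z+\eta$, then GROW$(z,\eta)$ survives with probability at least $0.99$. If $\lambda_1\le z-\eta$, it dies with probability at least $0.99$.*

**Proof** Let $\mu=\lambda_1/z$, and suppose first that $\lambda_1\ge z+\eta$. By (3), $W_t=\mu^{-t}\langle u,x_t\rangle$ is a martingale with mean $w=N\|u\|_1/n$. We have $\operatorname{Var}W_0\le N\|u\|^2/n\le\|u\|_\infty w$. Taking $F=u^\top$ in (3),

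$$\mathbb E(W_{t+1}-W_t)^2\le\mu^{-2t-2}\|u\|_\infty\,\mathbb E\langle u,Mx_t\rangle=\mu^{-t-1}\|u\|_\infty w.$$

Since the entries of $A$ are at most $1$, we have $\lambda_1\|u\|_\infty=\|Au\|_\infty\le\|u\|_1$. Summing the geometric series,

$$\frac{\operatorname{Var}W_t}{w^2}\le\frac{\lambda_1\|u\|_\infty}{(\lambda_1-z)w}\le\frac n{N\eta}\le0.01.$$

By Chebyshev's inequality, $\Pr(x_t=0)\le0.01$ for every $t$. These events increase with $t$. So with probability at least $0.99$ no generation is empty, and GROW survives.

If $\lambda_1\le z-\eta$, the expected total number of particles is

$$\frac Nn\mathbf 1^\top(I-M)^{-1}\mathbf 1\le\frac{Nz}\eta\le\frac{101K}{C_0}.$$

Markov's inequality finishes the proof. ∎

To prove Lemma 3, maintain an interval $[a,a+\ell]$, initially $[0,n]$. In each round, take a majority vote of independent runs of GROW$(a+\ell/2,\ell/4)$. If most survive, discard the lowest quarter of the interval. Otherwise discard the highest quarter. Stop when $\ell\le\eta$, and return $a$.

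The number of rounds is fixed in advance. Use $2i+1$ runs in the $i$th round from the end, for $i\ge1$. The value $\lambda_1$ can be discarded only when Proposition 10 applies and at least $i+1$ runs err. The total probability of this is at most

$$\sum_{i\ge1}2^{2i+1}(0.01)^{i+1}<0.01.$$

In that round $\ell>(4/3)^{i-1}\eta$. So the number of observations is at most

$$\frac{32C_0n^2}{\eta^2}\sum_{i\ge1}(2i+1)\Big(\frac9{16}\Big)^{i-1}=:\frac{C_1n^2}{\eta^2}.\qquad∎$$

## Appendix B. Proof of Lemma 4

We need a vector version of an inequality of Dubins and Savage (1965).

**Proposition 11** *Let $X_t$ be a square-integrable martingale in Euclidean space with $X_0=0$, and let $V_t=\sum_{k=1}^t\mathbb E[\|X_k-X_{k-1}\|^2\mid\mathcal F_{k-1}]$. For $\alpha,\beta>0$,*

$$\Pr\big(\exists t:\|X_t\|>\alpha+\beta V_t\big)\le\frac5{\alpha\beta}.$$

**Proof** Since $V_t$ is predictable, we may stop the martingale just before $V_t$ exceeds a level $v$. Doob's inequality then gives $\Pr(\exists t:V_t\le v,\ \|X_t\|>h)\le v/h^2$. The event in the statement implies this event for $(v,h)=(\alpha/\beta,\alpha)$, or for $(v,h)=(2^{j+1}\alpha/\beta,2^j\alpha)$ with some $j\ge0$. The bounds sum to $5/(\alpha\beta)$. ∎

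Put

$$g=\frac\eta z\le1,\qquad\rho=\frac{\sqrt n}\eta,\qquad h=\frac{5000\rho}g=\frac K{20000\sqrt n}.$$

The hypotheses give $\|M\|\le1+2g\le3$. The martingale $\xi_t=\sum_{k=1}^t(x_k-Mx_{k-1})$ satisfies

$$s_t=x_0+Ms_{t-1}+\xi_t\qquad(t\ge0).\tag{6}$$

Let $y_t=Ms_t$. These vectors are nonnegative and coordinatewise nondecreasing in $t$. For every integer $t$,

$$y_t=My_{t-1}+w_t,\tag{7}$$

where $w_t=Mx_0+M\xi_t$ for $t\ge0$ and $w_t=0$ for $t<0$.

**Proposition 12** *With probability at least $0.97$, for all $t$,*

$$\|w_t\|\le g(\|y_{t-1}\|+h)\qquad\text{and}\qquad\|s_t\|_1\le K/2+2\|y_{t-1}\|_1.$$

**Proof** Since $a_{ij}^2\le a_{ij}$ and $A$ is symmetric, $\|M_{:i}\|^2\le[M\mathbf 1]_i/z$. By (3) with $F=M$, the martingale $M\xi_t$ therefore has

$$V_t\le\frac1z\langle M\mathbf 1,y_{t-1}\rangle\le\frac{3\sqrt n}z\|y_{t-1}\|=3g\rho\|y_{t-1}\|.$$

Apply Proposition 11 with $\alpha=1500\rho$ and $\beta=1/(3\rho)$. With probability at least $0.99$, we get $\|M\xi_t\|\le1500\rho+g\|y_{t-1}\|$ for all $t$.

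Next, using $N\le101n/\eta$ and $z\ge\eta$,

$$\mathbb E\|Mx_0\|^2\le\frac{N^2}{n^2}\|M\mathbf 1\|^2+\frac Nn\sum_i\|M_{:i}\|^2\le\frac{9N^2}n+\frac{3N}z\le10^5\rho^2.$$

So $\|Mx_0\|\le3500\rho$ with probability at least $0.99$. Together these bounds give the first inequality.

By (3) with $F=\mathbf 1^\top$, the scalar martingale $\langle\mathbf 1,\xi_t\rangle$ has $V_t\le\|y_{t-1}\|_1$. Apply Proposition 11 with $\alpha=500$ and $\beta=1$. By (6), with probability at least $0.99$ we have $\|s_t\|_1\le N+500+2\|y_{t-1}\|_1$ for all $t$. Finally, $N+500\le601n/\eta\le K/2$. ∎

By Propositions 10 and 12, with probability at least $0.96$ GROW survives and both inequalities hold. The rest of the argument is deterministic.

Since $\|s_T\|_1>K$, the second inequality gives $\|y_{T-1}\|_1\ge K/4$. Hence

$$\|y_{T-1}\|\ge\frac K{4\sqrt n}=5000h.\tag{8}$$

The first inequality and (7) give $\|y_t\|+h\le(1+3g)(\|y_{t-1}\|+h)$. Let $Y=\|y_{T-L}\|$. As $1\le gL\le2$, we obtain $\|y_t\|+h\le e^6(Y+h)$ for $T-L\le t\le T$. Comparing with (8) shows that $Y\ge h$. Therefore

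$$\|y_t\|+h\le2e^6Y\qquad(T-L\le t\le T).\tag{9}$$

Let $\bar s=\frac1L\sum_{t=T-L}^{T-1}s_t$ and $\bar y=M\bar s$. Monotonicity gives $\|\bar y\|\ge Y$ and $\|y_T-y_{T-L}\|\le\|y_T\|$. Summing (7),

$$(M-I)\bar y=\frac{y_T-y_{T-L}}L-\frac1L\sum_{t=T-L+1}^Tw_t.$$

By (9), Proposition 12 and $1/L\le g$, each of the two terms has norm at most $2e^6gY$. Multiplying by $z$ and using $\lambda_1-z\le2\eta$, we get

$$\|A\bar y-\lambda_1\bar y\|\le(4e^6+2)\eta\|\bar y\|.$$

Since $v=A\pi=z\bar y/\|\bar s\|_1$, this proves part 1.

For part 2, note that $\|\bar s\|_1\le\|s_{T-1}\|_1\le K$ and $z\ge\lambda_1/3$. Thus $\|v\|\ge zh/K\ge\lambda_1/(60000\sqrt n)$. ∎

## Appendix C. Proof of Lemma 7

**The masks:** Let $k$ be the largest power of two with $3k\le n$. For a power of two $d\le k$, we use one of two random matrices $\Pi\in\{0,1\}^{k\times k}$.

- For $Q$, it is a $d\times d$ array of independent uniform permutation matrices of order $k/d$. Put $h=k$.
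- For $Q_{\rm na}$, it has $d$ uniformly chosen all-ones columns and is zero elsewhere. Put $h=d$.

In both cases every row has $d$ ones, and each of the $h$ nonzero columns has $dk/h$ ones. Let $f=\mathbf 1/\sqrt k$, and let $f'$ be the normalized indicator of the nonzero columns. With $\nu=d\sqrt{k/h}\ge d$, we have $\Pi f'=\nu f$, $\Pi^\top f=\nu f'$ and $\|\Pi\|=\nu$.

Choose $d$ to be the least power of two with $d\ge4\cdot10^6$ and $\nu\ge\sigma$. Thus $d=O(1+\sigma)$ for the first mask and $d=O(1+\sigma^2/n)$ for the second. Let $D$ be the power of two in $[1000\nu,2000\nu)$, and set

$$\kappa=\nu/D,\qquad\alpha=\max\{150\epsilon/\kappa^2,\ 1000/\sqrt d\}.$$

For small $c$ and large $n_0$, we have $\alpha\le1/2$, and $k/D$ exceeds any prescribed constant.

**The instances:** By Friedman (2008), on every sufficiently large number of vertices there is a 16-regular graph whose second singular value is at most $2\sqrt{15}+0.1<8$. Take one on $16k/D$ vertices, and tensor its adjacency matrix with the all-ones matrix of order $D/16$. This gives a symmetric binary $k\times k$ matrix $H$ with $Hf=Df$ and $\sigma_2(H)\le D/2$.

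Draw $b\in\{\pm1\}^k$ uniformly and independently of $\Pi$. Let $X_{ij}=\Pi_{ij}Z_{ij}$, where the $Z_{ij}\sim\mathrm{Bern}((1+\alpha b_i)/2)$ are independent given $(b,\Pi)$. Define

$$A=\begin{pmatrix}H&\Pi&0\\\Pi^\top&0&X^\top\\0&X&0\end{pmatrix},$$

padded with zeros to order $n$. Let $A_0$ be the same matrix with $\Pi/2$ in place of $X$.

Since $0\le X\le\Pi$ entrywise, $\|X\|\le\nu$. So both matrices are within $2\nu\le D/4$ of $\operatorname{diag}(H,0,0)$. Each has top eigenvalue in $[D,5D/4]$ and second singular value at most $3D/4$. In particular, $A$ always belongs to $\mathcal G(n,\sigma,\gamma)$.

**Proposition 13** *There is a fixed decoding rule with the following property. With probability at least $0.99$, it recovers at least $99\%$ of the bits of $b$ from every unit vector $\hat x$ with $\operatorname{dist}(\hat x,u)\le\epsilon$.*

**Proof** The top eigenvector of $A_0$ is $u_0=(\omega_1f,\omega_2f',\omega_3f)$, where $\omega$ is the nonnegative unit top eigenvector of

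$$\begin{pmatrix}D&\nu&0\\\nu&0&\nu/2\\0&\nu/2&0\end{pmatrix}.$$

Call its eigenvalue $\lambda_0$. The equations $\lambda_0\omega_3=\nu\omega_2/2$ and $\lambda_0\omega_2=\nu(\omega_1+\omega_3/2)$ give $\omega_3\le\kappa\omega_2/2$ and $\omega_2\le2\kappa$. Hence $\omega_1\ge0.9$ and $\omega_2\ge\kappa/2$.

Let $E=X-\Pi/2$. Given $(b,\Pi)$, its mean is $\frac\alpha2\operatorname{diag}(b)\Pi$, and its $kd$ random entries are independent with variance at most $1/4$. Therefore

$$Ef'=\frac{\alpha\nu}{2\sqrt k}b+\zeta,\qquad E^\top f=\frac\alpha{2\sqrt k}\Pi^\top b+\zeta',$$

where $\mathbb E(\|\zeta\|^2+\|\zeta'\|^2)\le kd/(4h)+d/4\le\nu^2/(2d)$. Since $d\alpha^2\ge10^6$, both $\|\zeta\|$ and $\|\zeta'\|$ are at most $\alpha\nu/100$ with probability at least $0.99$. On this event,

$$r:=(A-\lambda_0I)u_0=(0,\ \omega_3E^\top f,\ \omega_2Ef')\quad\text{satisfies}\quad\|r\|\le\omega_2\alpha\nu.$$

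By (2) and the nonnegativity of $u$ and $u_0$, we have $\|u-u_0\|\le6\|r\|/D$. In particular $\langle u,u_0\rangle\ge1/2$. The identity $(\lambda_1-\lambda_0)\langle u,u_0\rangle=\langle u,r\rangle$ then gives $|\lambda_1-\lambda_0|\le2\|r\|$.

Now take the third block of

$$\lambda_1(u-u_0)=r+A(u-u_0)-(\lambda_1-\lambda_0)u_0.$$

In that block, the last two terms have norms at most $6\kappa\|r\|$ and $\kappa\|r\|$. Put $\tau=\omega_2\alpha\nu/(2\lambda_1)\ge\kappa^2\alpha/5\ge30\epsilon$. The third block $u^{(3)}$ of $u$ then satisfies

$$\big\|u^{(3)}-\omega_3f-\tau b/\sqrt k\big\|\le2(7\kappa+0.01)\tau\le0.04\tau.$$

Since $u\ge0$, the entrywise absolute value $|\hat x|$ is within $\sqrt2\epsilon\le0.05\tau$ of $u$. So its third block is within $0.1\tau$ of $\omega_3f+\tau b/\sqrt k$.

Decode by $\hat b_i=\operatorname{sign}(|\hat x_{2k+i}|-\omega_3/\sqrt k)$. Each wrong bit contributes at least $\tau^2/k$ to the squared distance, so at most $0.01k$ bits are wrong. ∎

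**Many informative entries are needed:** Consider a successful algorithm with budget $B$. We may let a query to position $(i,j)$ of $\Pi$ or $X$, or to its transposed copy, reveal both $\Pi_{ij}$ and $X_{ij}$. All other entries are known. We may also assume that no position is repeated.

Call a query a *hit* if $\Pi_{ij}=1$. Let $q_i$ count the hits in row $i$, and let $q=\sum_iq_i$. For $\alpha\le1/2$,

$$\mathrm{KL}\Big(\mathrm{Bern}\big(\tfrac{1\pm\alpha}2\big)\,\Big\|\,\mathrm{Bern}\big(\tfrac{1\mp\alpha}2\big)\Big)=\alpha\log\frac{1+\alpha}{1-\alpha}\le4\alpha^2.\tag{10}$$

Let $P_b$ be the joint law of $\Pi$, the algorithm's coins and its transcript, given $b$. Let $b^{(i)}$ be $b$ with bit $i$ flipped. Only hits in row $i$ have different conditional laws under $b$ and $b^{(i)}$. The chain rule and Pinsker's inequality therefore give

$$\mathrm{TV}(P_b,P_{b^{(i)}})\le\sqrt{2\alpha^2\,\mathbb E_bq_i}.$$

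Average over $b$ and $i$, as in Assouad's lemma, and apply Jensen's inequality. The expected fraction of wrong bits is then at least $\frac12\big(1-\sqrt{2\alpha^2\mathbb Eq/k}\big)$. By Proposition 13 it is at most $0.1+0.01+0.01$. Hence

$$\mathbb Eq\ge\frac k{4\alpha^2}.\tag{11}$$

**Informative entries are hard to find:** For the second mask and a non-adaptive algorithm, each query is a hit with probability $d/k$. So $\mathbb Eq\le Bd/k$.

For the first mask, put $\ell=k/d$. Any $t\le\ell$ given positions of a uniform permutation matrix of order $\ell$ are all ones with probability at most $(\ell-t)!/\ell!\le(e/\ell)^t$. For $t>\ell$ the probability is zero. By independence of the blocks, the bound $(e/\ell)^t$ holds for any $t$ positions of $\Pi$.

Condition on $b$, $Z$ and the algorithm's coins, which are independent of $\Pi$. The times of the first $t$ hits then determine their positions. A union bound over these times gives

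$$\Pr(q\ge t)\le\binom Bt\Big(\frac e\ell\Big)^t\le\Big(\frac{e^2B}{\ell t}\Big)^t.$$

This is at most $2^{-t}$ for $t\ge2e^2B/\ell$, so $\mathbb Eq\le2e^2Bd/k+1$.

In both cases (11) yields

$$B=\Omega\Big(\frac{k^2}{d\alpha^2}\Big)=\Omega\Big(n^2\min\Big\{1,\frac1{d\epsilon^2}\Big\}\Big).$$

Substituting $d=O(1+\sigma)$ and $d=O(1+\sigma^2/n)$ proves the two claims. ∎

## Appendix D. Proof of Lemma 8

Let $k=\lfloor n/2\rfloor$. For an absolute constant $C_4\ge1$ fixed below, set

$$D=\lceil\max\{\gamma,10C_4\}\rceil,\qquad\beta=5(3\epsilon D+C_4),\qquad\alpha=2\beta/k.$$

For small $c$ and large $n_0$, we have $\beta\le D\le k/20$.

Fix a binary $k\times k$ circulant $R$ with $D$ ones per row. Given $b\in\{\pm1\}$, let $X_+$ and $X_-$ be independent symmetric matrices, where $X_\pm$ has independent $\mathrm{Bern}((1\pm b\alpha)/2)$ entries on and above the diagonal. Define

$$A=\begin{pmatrix}X_+&R\\R^\top&X_-\end{pmatrix},$$

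with an isolated node added if $n$ is odd.

Let $U$ have columns $(f,0)$ and $(0,f)$, where $f=\mathbf 1/\sqrt k$. The matrix $\mathbb EA$ preserves the range of $U$ and acts there as

$$T_b=\frac k2I+\begin{pmatrix}b\beta&D\\D&-b\beta\end{pmatrix}.$$

On the orthogonal complement it has norm at most $D$. The eigenvalues of $T_b$ are $k/2\pm\sqrt{D^2+\beta^2}$, and its top eigenvectors $t_b$ satisfy

$$\operatorname{dist}(t_+,t_-)=\frac\beta{\sqrt{D^2+\beta^2}}\ge\frac\beta{2D}.\tag{12}$$

A symmetric $k\times k$ matrix whose upper-triangular entries are independent, centered and bounded by $1$ has norm $O(\sqrt k)$ with probability at least $0.999$ (Vershynin, 2018, Corollary 4.4.8). Also, each entry of $U^\top(A-\mathbb EA)U$ has variance at most $1/2$. So there is an absolute constant $C_3\ge1$ such that, with probability at least $0.99$, in an orthonormal basis extending $U$,

$$A=\begin{pmatrix}T_b+F&G^\top\\G&W\end{pmatrix},\qquad\|F\|\le C_3,\quad\|G\|\le C_3\sqrt k,\quad\|W\|\le\frac k{10}.$$

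Work on this event, and put $C_4=C_3+10C_3^2$. The inequality $2|\langle Gx,y\rangle|\le\frac{10}k\|Gx\|^2+\frac k{10}\|y\|^2$ gives

$$\operatorname{diag}\big(T_b-C_4I,\,-\tfrac k5I\big)\preceq A\preceq\operatorname{diag}\big(T_b+C_4I,\,\tfrac k5I\big).$$

Thus the two largest eigenvalues of $A$ are within $C_4$ of those of $T_b$, and the others lie in $[-k/5,k/5]$. It follows that $\sigma_1\ge k/2\ge\sigma$ and $\sigma_1-\sigma_2\ge2D-2C_4\ge\gamma$. So $A\in\mathcal G(n,\sigma,\gamma)$.

Write $u=(p,p')$ in this basis. Then $p'=(\lambda_1I-W)^{-1}Gp$, so $\|p'\|\le10C_3\|p\|/\sqrt k$. Consequently $\|p\|\ge1/2$, and

$$\|T_bp-\lambda_1p\|=\|Fp+G^\top p'\|\le C_4\|p\|.$$

The smaller eigenvalue of $T_b$ is at least $D$ below $\lambda_1$. By (2), $\operatorname{dist}(p,t_b)\le C_4/D$.

If $\operatorname{dist}(\hat x,u)\le\epsilon$, then $U^\top\hat x$ is within $\sqrt2\epsilon$ of $p$ or $-p$. Hence

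$$\operatorname{dist}(U^\top\hat x,t_b)\le3\epsilon+\frac{C_4}D=\frac\beta{5D}.$$

By (12), this determines $b$.

A successful algorithm therefore identifies either value of $b$ with probability at least $0.89$. The two laws of its coins and transcript are then at total variation distance at least $0.78$. By (10) and the chain rule, their KL divergence after $B$ adaptive queries is at most $4\alpha^2B$. Pinsker's inequality gives

$$B=\Omega(\alpha^{-2})=\Omega\Big(\frac{n^2}{(1+\epsilon\gamma)^2}\Big)=\Omega\Big(n^2\min\Big\{1,\frac1{\epsilon^2\gamma^2}\Big\}\Big).\qquad∎$$
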